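# Estimating Many Probabilities with One Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimated distribution function is normally used to compute many probabilities. We compare its maximum mean squared error at each event with the minimax risk for estimating the probability of that event alone. The density belongs to a given Hölder ball of order $\beta\ge1$ on $[0,1]$, and the events are the unions of at most $m$ intervals. For every $m$ and all large sample sizes $n$, we determine up to constants the smallest worst-case ratio that any estimator can achieve. For Lipschitz densities it equals $m^{1/4}$, $n^{1/9}$, $(m^2/n)^{1/3}$ and $n^{1/5}$ in four successive ranges of $m$. In this case the boundary distribution kernel estimator of Zhang, Li, and Zhang attains the bound, given a Lipschitz kernel and a bandwidth depending on $m$. With bandwidth $n^{-1/3}$ it is also minimax, up to one constant, for the expectations of all bounded monotone payoffs. For $\beta>1$ we construct proper distribution estimators with the corresponding properties.

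*Keywords*: boundary distribution kernel, distribution function estimation, mean squared error, minimax lower bound, plug-in property.

## 1. Introduction

An insurer fits one claim distribution and then puts many questions to it. These include the chance that a claim exceeds a deductible, the chance that it falls in certain layers, and the expected payment under a contract. Each question could be answered by an estimator designed for it alone, but such answers need not add up. Reading all the answers from one estimated distribution function makes them consistent. In this paper, we determine how much accuracy this consistency costs.

Let $X_1,\dots,X_n$ be independent and identically distributed with density $f$ on $[0,1]$ and cumulative distribution function (CDF) $F$. Let $k$ be a symmetric probability density vanishing outside $[-1,1]$, and let $K$ be its CDF. The kernel distribution estimator (see Azzalini 1981) is

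$$\hat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big). \tag{1}$$

Its bias has order $h$ near an endpoint at which $f$ is positive. Zhang, Li, and Zhang (2020) removed this defect with the boundary distribution kernel estimator. Treating the right boundary as the mirror image of the left, we can write their estimator as

$$\hat F_B(x)=\begin{cases}a(x/h)\,\hat F_n(x),&0\le x\le1-h,\\ 1-a((1-x)/h)\,\{1-\hat F_n(x)\},&h\le x\le1,\end{cases} \tag{2}$$

where $a(y)=y/D(y)$ and $D(y)=\int_{-1}^yK(s)\,ds$. The two lines agree on their overlap because $a(y)=1$ for $y\ge1$. The same correction appears in Tenreiro (2015, equation (7)).

Zhang *et al.* (2020) showed that $\hat F_B$ is a proper CDF and that its bias is $O(h^2)$ up to the boundary when $f'$ is continuous. Thus, for exceedance probabilities, insisting on a proper CDF does not worsen the order of the bias. We show that much more is true of $\hat F_B$, and we find the point beyond which no estimator can go.

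Suppose that $f$ has a given Lipschitz bound and that $k$ is Lipschitz. With $h=n^{-1/3}$, the estimator $\hat F_B$ is within one constant of the minimax risk for every interval, however short, and for every bounded monotone payoff. On the other hand, every estimator of $F$ loses an unbounded factor on some union of $m$ intervals as $m,n\to\infty$. We find the order of this factor for all $m$, and $\hat F_B$ attains it with a suitable bandwidth. The full statement, for Hölder balls of any order $\beta\ge1$, is Theorem 3.

## 2. The plug-in problem of a distribution estimator

Fix $\beta\ge1$ and $L>0$. Let $r$ be the largest integer strictly smaller than $\beta$, let $\gamma=\beta-r$, and define

$$[u]_\beta=\sup_{x\ne y}\frac{|u^{(r)}(x)-u^{(r)}(y)|}{|x-y|^{\gamma}},\qquad \mathcal F=\{\text{densities } f \text{ on } [0,1]:\ [f]_\beta\le L\}.$$

The densities may vanish, at the endpoints or elsewhere. For a bounded measurable payoff $g$, the minimax mean squared error (MSE) is

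$$R(g)=\inf_Z\sup_{f\in\mathcal F}E\Big(Z-\int gf\Big)^2, \tag{3}$$

where $Z$ runs over all statistics. For an event $A$ we write $R(A)=R(1_A)$, $P(A)=\int_Af$, and $|A|$ for its length.

Let $\mathcal A_m$ be the class of unions of at most $m$ intervals $(x_i,y_i]\subset(0,1]$. By an estimator $\hat F$ we mean any family of statistics $\hat F(x)$, $0\le x\le1$. It need not be linear in the data or monotone in $x$. For a disjoint union $A$ it gives the estimate $\hat P(A)=\sum_i\{\hat F(y_i)-\hat F(x_i)\}$. The *inefficiency* $Q_m(\hat F)$ is the smallest $Q\in[1,\infty]$ such that

$$\sup_{f\in\mathcal F}E\{\hat P(A)-P(A)\}^2\le Q\,R(A)\quad\text{for all }A\in\mathcal A_m, \tag{4}$$

with $Q_m(\hat F)=\infty$ if no finite $Q$ works. The event in (4) is fixed before the expectation is taken. Hence there is no penalty for multiple comparisons, and separate estimators for the separate events could come arbitrarily close to $Q=1$.

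The closest earlier work is Bickel and Ritov (2003). They showed that a rate-optimal function estimator cannot be root-$n$ efficient for the expectations of all uniformly bounded functions, although it can be for the CDF. Goldstein and Messer (1992) and Giné and Nickl (2009) gave other positive plug-in results. Li, Munk, Sieling, and Walther (2020) studied interval probabilities on the scale of their binomial standard errors.

The impossibility result of Bickel and Ritov needs the side condition of rate optimality, since the empirical CDF is root-$n$ efficient for every event. Criterion (4) has no side condition. Its benchmark $R(A)$ can also be far smaller than the binomial variance. For classes defined by a quadratic constraint in regression, one smoothing spline is linear minimax for all linear functionals at once, a result due to Speckman (see Li 1982). Our results show that Hölder balls behave differently.

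The purpose of this paper is to find the order of $\inf_{\hat F}Q_m(\hat F)$, which to our knowledge has not been determined before. Throughout, $c$, $C$ and $n_0$ are positive constants depending only on $\beta$, $L$ and the kernels used. We put $h_0=n^{-1/(2\beta+1)}$ and

$$B_m(h)=nh^{2\beta}\min(1,mh),\qquad V_m(h)=\max\Big\{\frac{h_0}{h},\ \min\Big(\frac{m^\beta}{nh^\beta},\frac1{nh^{2\beta+1}}\Big)\Big\}. \tag{5}$$

### 2.1. A lower bound for all estimators

**Theorem 1.** *Let $n\ge n_0$, $m\ge1$ and $n^{-1/(2\beta)}\le h\le h_0$. Every estimator with $Q_m(\hat F)<cB_m(h)$ satisfies*

i). $Q_1(\hat F)\ge c\,h_0/h$,

ii). $Q_m(\hat F)\ge c\,V_m(h)$.

The proof is in the Appendix, and it uses three kinds of events. Unions of many intervals of length about $h$ force the estimator to respond to features of $f$ at that scale, since otherwise the biases add up. This response creates variance, which is too large for a short interval. It can be still more excessive for a fine comb with a few coarse teeth. The probability of such a comb is almost known in advance, because $F(1)-F(0)=1$.

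### 2.2. Proper estimators attaining the bound

For $h\le1/3$, consider an estimator of the form

$$\hat F(x)=\int_0^x\hat f(y)\,dy,\qquad \hat f(x)=\frac1n\sum_{i=1}^nw(x,X_i), \tag{6}$$

and write $Tu(x)=\int_0^1w(x,t)u(t)\,dt$. We use three conditions.

- **(C1)** $w(x,t)=0$ for $|x-t|>h$. The derivative $\partial_x^rw$ is Lipschitz in $x$, and $|\partial_x^jw|\le Ch^{-j-1}$ for $0\le j\le r+1$ (almost everywhere when $j=r+1$).
- **(C2)** $\int_0^1w(x,t)\,dx=1$ for every $t\in[0,1]$.
- **(C3)** $Tp=p$ for every polynomial $p$ of degree at most $r$.

**Proposition.** *Let $\beta=1$ and let $k$ be Lipschitz on the real line. Then $\hat F_B$ has the form (6), with $w\ge0$ satisfying (C1)–(C3).*

*Proof.* By symmetry we may take $x\le1-h$. An observation at $t$ contributes $W(x,t)=a(x/h)K((x-t)/h)$, so

$$w(x,t)=\frac1h\Big\{a'\Big(\frac xh\Big)K\Big(\frac{x-t}h\Big)+a\Big(\frac xh\Big)k\Big(\frac{x-t}h\Big)\Big\}.$$

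Since $D''=k$ and $D\ge D(0)>0$, the functions $a$, $a'$ and $a''$ are bounded on $[0,\infty)$. Moreover, $a'(y)=-D(y)^{-2}\int_{-1}^ysk(s)\,ds$ is non-negative and vanishes for $y\ge1$. This gives $w\ge0$ and (C1). Condition (C2) follows from $W(0,t)=0$ and its mirror image $W(1,t)=1$. Finally, $\int_0^1W(x,t)\,dt=a(x/h)\,hD(x/h)=x$, which gives (C3). $\square$

**An example for every $\beta\ge1$**

Let $\pi\ge0$ be a smooth function vanishing outside $(-1,1)$ with $\sum_{j\in\mathbb Z}\pi(y-j)=1$. Put $J=\lceil2/h\rceil$ and $\pi_j(x)=\pi(Jx-j)$ for $0\le j\le J$. Let $\Delta_j=[(j-1)/J,(j+1)/J]\cap[0,1]$. Let $\Gamma_j(x,t)$ be the reproducing kernel of the polynomials of degree at most $r$ in $L^2([0,1],\pi_j\,dt)$. We use the familiar partition-of-unity smoother

$$w(x,t)=\sum_j\pi_j(x)\,\Gamma_j(x,t)\,\pi_j(t). \tag{7}$$

It satisfies (C3), and hence (C2) by symmetry. It satisfies (C1) because $\Gamma_j(x,t)/J$ is one of three fixed polynomials in $(Jx-j,Jt-j)$.

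Here $\hat f=\sum_j\pi_j\hat p_j$, with polynomials $\hat p_j(x)=n^{-1}\sum_i\Gamma_j(x,X_i)\pi_j(X_i)$ that may take negative values. Their weighted means $\bar p_j=\int\pi_j\hat p_j/\int\pi_j$ are non-negative, since $\int\pi_j\hat p_j=n^{-1}\sum_i\pi_j(X_i)$. We can therefore borrow the scaling limiter used for conservation laws (Zhang and Shu 2010). Define

$$\epsilon_j=\max\{0,-\min_{\Delta_j}\hat p_j\},\qquad \tilde p_j=\frac{\bar p_j}{\bar p_j+\epsilon_j}(\hat p_j+\epsilon_j),\qquad \hat F_P(x)=\int_0^x\sum_j\pi_j\tilde p_j, \tag{8}$$

with $\tilde p_j=\hat p_j$ if $\epsilon_j=0$. Each $\tilde p_j$ is non-negative on $\Delta_j$ and has weighted mean $\bar p_j$. Hence $\hat F_P$ is a continuous CDF on $[0,1]$.

**Theorem 2.** *Let $\hat F_h$ be $\hat F_P$ or, if $\beta=1$ and $k$ is Lipschitz, $\hat F_B$. Let $n\ge n_0$ and $(\log n/n)^{1/(2\beta)}\le h\le h_0$.*

i). *For every $m\ge1$,*
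$$Q_m(\hat F_h)\le C\{B_m(h)+V_m(h)\}. \tag{9}$$

ii). *If $h=h_0$, then for every bounded monotone $g$,*
$$\sup_{f\in\mathcal F}E\Big(\int g\,d\hat F_h-\int g\,dF\Big)^2\le C\,R(g). \tag{10}$$

The constants do not depend on $m$ or $g$. The proof is in the Appendix.

## 3. The optimal bandwidth and comparison of estimators

### 3.1. The smallest possible inefficiency

Theorems 1 and 2 match at a bandwidth for which $B_m(h)=V_m(h)$. Define $m_1<m_2<m_3$ by

$$m_1^{2\beta}=n^{1-1/(2\beta+1)^2},\qquad m_2^{2\beta}=n^{1+3/(2\beta+1)^2},\qquad m_3^{2\beta}=n^{1+3/(4\beta+1)},$$

and define $q$ and $h^*$ by Table 1.

Table 1: The order $q$ of the smallest inefficiency and a bandwidth $h^*$ attaining it

| Range | $q$ | $h^*$ | Range for $\beta=1$ | $q$ for $\beta=1$ | $h^*$ for $\beta=1$ |
|---|---|---|---|---|---|
| $m\le m_1$ | $m^{1/(2\beta+2)}$ | $h_0/q$ | $m\le n^{4/9}$ | $m^{1/4}$ | $n^{-1/3}m^{-1/4}$ |
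| $m_1\le m\le m_2$ | $n^{1/(2\beta+1)^2}$ | $(q/n)^{1/(2\beta)}$ | $n^{4/9}\le m\le n^{2/3}$ | $n^{1/9}$ | $n^{-4/9}$ |
| $m_2\le m\le m_3$ | $(m^{2\beta}/n)^{1/3}$ | $(q/n)^{1/(2\beta)}$ | $n^{2/3}\le m\le n^{4/5}$ | $(m^2/n)^{1/3}$ | $(m/n^2)^{1/3}$ |
| $m\ge m_3$ | $n^{1/(4\beta+1)}$ | $(q/n)^{1/(2\beta)}$ | $m\ge n^{4/5}$ | $n^{1/5}$ | $n^{-2/5}$ |

**Theorem 3.** *Let $\beta\ge1$, $L>0$, $n\ge n_0$ and $m\ge1$.*

i). *Every estimator satisfies $Q_m(\hat F)\ge cq$.*

ii). *The proper estimators of Theorem 2 satisfy $Q_m(\hat F_{h^*})\le Cq$.*

*Proof.* In every range $1/m_1\le h^*\le h_0$, and $nm_1^{-2\beta}=n^{1/(2\beta+1)^2}\ge\log n$ for large $n$. Theorems 1 and 2 therefore apply, and it suffices to check that $B_m(h)=V_m(h)=q$ at $h=h^*$.

In the first range $mh\le1$, so $B_m(h)=m(h/h_0)^{2\beta+1}=q=h_0/h$. Also $m^\beta/(nh^\beta)\le1/(nh^{2\beta})\le1$, so $V_m(h)=q$.

In the other ranges $mh\ge1$, so $B_m(h)=q$. The three terms of $V_m(h)$ behave as follows.

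- We have $h_0/h\le h_0m_1=n^{1/(2\beta+1)^2}\le q$, with equality throughout in the second range.
- The term $m^\beta/(nh^\beta)=\{m^{2\beta}/(nq)\}^{1/2}$ is at most $q$ in the second range, equal to $q$ in the third, and at least $q$ in the fourth.
- We have $1/(nh^{2\beta+1})\ge q$ because $q\le n^{1/(4\beta+1)}$, with equality in the fourth range.

Hence $V_m(h)=q$ in each case. $\square$

The inefficiency thus rises, stays level, rises again and then stays level. The bandwidth $h^*$ is not monotone in $m$.

### 3.2. Estimators that are optimal for intervals

At $h=h_0$, inequality (9) gives $Q_m(\hat F_{h_0})\le C\min(m,n^{1/(2\beta+1)})$. No estimator that is rate optimal for single intervals does better.

**Corollary.** *For each $\Lambda\ge1$ there is $c_\Lambda>0$ such that, for all large $n$ and all $m$, the bound $Q_1(\hat F)\le\Lambda$ implies $Q_m(\hat F)\ge c_\Lambda\min(m,n^{1/(2\beta+1)})$.*

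*Proof.* Take $h=ch_0/(2\Lambda)$, where $c\le1$ is the constant of Theorem 1. Conclusion i) of that theorem fails, so $Q_m(\hat F)\ge cB_m(h)$. $\square$

In particular, no estimator attains the order in Table 1 for all $m$ at once.

### 3.3. The role of the boundary correction

Three estimators compared with $\hat F_B$ in Zhang *et al.* (2020) have $Q_1=\infty$ for every $n$. To see this, take $f=1$ and note that the constant estimate $0$ gives $R((0,x])\le Cx^2$.

1. The empirical CDF has MSE $x(1-x)/n$ at $(0,x]$, which is not $O(x^2)$ as $x\to0$.
2. The shrinking-window estimator of Tenreiro (2013) has mean $x$ for small $x$, and it is zero unless some observation lies in $[0,2x]$. By the Cauchy–Schwarz inequality, its MSE is at least $x/(2n)-x^2$.
3. The uncorrected estimator (1) gives $(0,1]$ a mass below one with positive probability, whereas $R((0,1])=0$.

The second item gives a precise form to the high boundary variability that Zhang *et al.* (2020) observed. We do not claim that (2) is the only suitable correction. Reflection of a Lipschitz kernel at both endpoints (see Berg and Politis 2009) also satisfies (C1)–(C3) when $\beta=1$.

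## 4. Conclusion and discussion

We have found, up to constants, the cost of estimating the probabilities of all unions of $m$ intervals from one distribution function, over a Hölder ball of order $\beta\ge1$. The lower bound uses only the additivity of the estimated probabilities, and the upper bound is attained by a continuous CDF. Hence additivity accounts for the whole order of the cost, and monotonicity adds at most a constant factor.

For Lipschitz densities, the boundary distribution kernel estimator with bandwidth $h^*$ can be improved under (4) by no more than a constant factor. This conclusion needs a Lipschitz kernel, such as the Epanechnikov kernel, and does not cover the uniform kernel. We have not determined exact constants, and we have not treated $\beta<1$ or unknown $\beta$.

## Appendix

Norms and unlabelled integrals are over $[0,1]$, and $g_0=g-\int g$. Taylor's formula and the equivalence of norms on polynomials of degree at most $r$ give

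$$\|u\|_\infty+[u]_1\le C([u]_\beta+\|u\|_1). \tag{A1}$$

In particular, the members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz. For densities $f_0>0$ and $f_1$, and a statistic $Z$ with finite second moments, the Hammersley–Chapman–Robbins inequality states that

$$(E_1Z-E_0Z)^2\le Var_0(Z)\Big\{\Big(1+\int\frac{(f_1-f_0)^2}{f_0}\Big)^n-1\Big\}. \tag{A2}$$

The first lemma is the usual modulus of continuity bound (see Donoho and Liu 1991).

**Lemma 1.** *For bounded $g$ and any $u$ with $[u]_\beta<\infty$,*

$$\Big|\int g_0u\Big|\le C\sqrt{R(g)}\,\big([u]_\beta+\sqrt n\,\|u\|_2\big).$$

*Proof.* Scale $u$ so that the last factor equals one. By (A1), $f_1=1+c(u-\int u)$ belongs to $\mathcal F$ for a small $c\le1$. With $f_0=1$, the expression in braces in (A2) is at most $e-1<4$. If $Z$ has maximum MSE $\sigma^2$, then $c|\int g_0u|\le2\sigma+|E_1Z-E_0Z|\le4\sigma$. $\square$

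We say that a function $e$ has *size $M$* if $G(x)=\int_0^xe$ satisfies

$$G(1)=0,\qquad \|G^{(j)}\|_\infty\le Mh^{\beta+1-j}\quad(0\le j\le r+1),\qquad [e]_\beta\le M. \tag{A3}$$

**Lemma 2.** *Under (C1)–(C3), the function $Tf-f$ has size $C$ for every $f\in\mathcal F$. Moreover, for bounded $z$,*

$$\|Tz\|_2\le C\|z\|_2,\qquad [Tz]_\beta\le Ch^{-\beta}\min(\|z\|_\infty,\ h^{-1/2}\|z\|_2). \tag{A4}$$

*Proof.* By (C1), $|w|$ is dominated by a convolution kernel of bounded integral, which gives the first bound in (A4). Condition (C1) also gives

$$|\partial_x^rw(x,t)-\partial_x^rw(y,t)|\le Ch^{-\beta-1}|x-y|^\gamma, \tag{A5}$$

and the left side vanishes unless $t$ is within $h$ of $x$ or $y$. This gives the second bound.

Let $e=Tf-f$, and let $p$ be the Taylor polynomial of $f$ of degree $r$ at $x$. By (C3), $e=T(f-p)-(f-p)$, and $|f-p|\le Ch^\beta$ within $2h$ of $x$. Hence $|e^{(j)}(x)|\le Ch^{\beta-j}$ for $j\le r$. The bound $|e^{(r)}(x)-e^{(r)}(y)|\le C|x-y|^\gamma$ follows from this if $|x-y|>h$, and from (A5) otherwise.

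Finally,

$$G(x)=\int\Big\{\int_0^xw(y,t)\,dy-1(t\le x)\Big\}\{f(t)-p(t)\}\,dt.$$

By (C1) and (C2), the first factor is bounded and vanishes for $|t-x|>h$. It vanishes identically when $x=1$. Thus $|G|\le Ch^{\beta+1}$ and $G(1)=0$. $\square$

**Proof of Theorem 1.** Step 1 is a bias–variance argument on an Assouad hypercube, in the spirit of Low (1995), Bickel and Ritov (2003) and Derumigny and Schmidt-Hieber (2023). Steps 2 and 3 find events at which the resulting variance is too large.

Let $\psi$ be the product of the first $r+1$ Rademacher functions on $(0,1]$, taken left-continuous. It equals $1$ or $-1$ on each of $\kappa=2^{r+1}$ intervals and is orthogonal to the polynomials of degree at most $r$. Choose a smooth $\phi$ with compact support in $(0,1)$ such that $\int\phi=0$ and $\int\phi\psi=1$. For $I=(x_0,x_0+\delta]$, put $\psi_I(x)=\psi((x-x_0)/\delta)$ on $I$ and $\psi_I=0$ elsewhere, and define $\phi_I$ likewise. Taylor's formula gives

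$$\Big|\int\psi_If\Big|\le C|I|^{\beta+1},\qquad f\in\mathcal F. \tag{A6}$$

Write $Q_m=Q_m(\hat F)$, and extend $\hat P$ linearly to step functions. If $m<4\kappa$, then $B_m(h)\le4\kappa$ and the hypothesis of the theorem cannot hold for small $c$. Otherwise put

$$m'=\lfloor m/(4\kappa)\rfloor,\qquad N=\min(m',\lfloor1/h\rfloor),$$

so that $B_m(h)\le CNnh^{2\beta+1}$. For $1\le j\le N$, let $I_j=((j-1)h,jh]$ and $Y_j=\hat P(\psi_{I_j})$. These statistics have finite second moments because $Q_m<\infty$.

*Step 1: the variances of the $Y_j$.* For $\theta\in\{-1,1\}^N$, let $f_\theta=1+\tau\sum_j\theta_j\phi_{I_j}$ with $\tau=c_1h^\beta$. We fix $c_1$ so small that $f_\theta\in\mathcal F$ and $f_\theta\ge1/2$. Then $\int\psi_{I_j}f_\theta=\theta_j\tau h$.

For any signs $\sigma_j$, the function $\sum_j\sigma_j\psi_{I_j}$ is the difference of the indicators of two members of $\mathcal A_m$, each of length at most $Nh$. The sample proportion shows that each has minimax risk at most $CNh/n$. Choosing the signs to match the biases, we obtain

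$$\sum_j|E_\theta Y_j-\theta_j\tau h|\le C(Q_mNh/n)^{1/2}\le N\tau h/2,$$

provided that the constant $c$ in the hypothesis is small enough. Thus $N^{-1}\sum_j\theta_jE_\theta Y_j\ge\tau h/2$ for every $\theta$.

Let $\theta^j$ be $\theta$ with its $j$th sign reversed. The average of $\theta_j(E_\theta Y_j-E_{\theta^j}Y_j)$ over $\theta$ and $j$ is then at least $\tau h$. Since $n\tau^2h\le c_1^2$, (A2) gives

$$(E_\theta Y_j-E_{\theta^j}Y_j)^2\le Cn\tau^2h\,Var_\theta(Y_j).$$

Hence there is a $\theta$, fixed from now on, such that

$$\frac1N\sum_jVar_\theta(Y_j)\ge\frac{ch}n. \tag{A7}$$

*Step 2: short intervals.* The density estimator (6)–(7) with bandwidth $h_0$ has, at every point, bias at most $Ch_0^\beta$ and variance at most $C/(nh_0)$. Integrating it over an interval $I$ shows that $R(I)\le C|I|^2/(nh_0)$. Each $Y_j$ is a signed sum of $\kappa$ terms $\hat P(I)$ with $|I|\le h$. Therefore $Var_\theta(Y_j)\le CQ_1h^2/(nh_0)$, and (A7) proves i).

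*Step 3: combs.* If $m^\beta\le nh^\beta$, then $V_m(h)=h_0/h$ and ii) follows from i). Otherwise $m>1/h$, because $nh^{2\beta}\ge1$. In that case $N\ge c/h$ and $m^{-\beta}h^{-\beta-1}\le1/h$. Hence $l=\min(N,\lceil m^{-\beta}h^{-\beta-1}\rceil)$ satisfies

$$c\max(1,m^{-\beta}h^{-\beta-1})\le l\le2\max(1,m^{-\beta}h^{-\beta-1}). \tag{A8}$$

Let $\mathcal J$ index the $l$ largest variances in (A7). Cut the complement of $\bigcup_{j\in\mathcal J}I_j$ at the multiples of $1/m'$. This produces at most $l+m'$ intervals $I_i'$, each of length at most $C/m$. For signs $\sigma_j$, $j\in\mathcal J$, define $A_\sigma\subset(0,1]$ by

$$1_{A_\sigma}=\frac12\Big(1+\sum_{j\in\mathcal J}\sigma_j\psi_{I_j}+\sum_i\psi_{I_i'}\Big).$$

This set has at most $\kappa(2l+m')\le m$ components. By (A6) and (A8), every $f\in\mathcal F$ satisfies

$$|P(A_\sigma)-1/2|\le C(lh^{\beta+1}+m^{-\beta})\le Clh^{\beta+1}.$$

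The constant estimate $1/2$ therefore shows that $R(A_\sigma)\le Cl^2h^{2\beta+2}$.

When $Var_\theta\{\hat P(A_\sigma)\}$ is averaged over $\sigma$, the cross terms containing a sign cancel. The average is thus at least $\frac14\sum_{j\in\mathcal J}Var_\theta(Y_j)\ge clh/n$. It follows that

$$Q_m\ge\frac c{l\,nh^{2\beta+1}}\ge c\min\Big(\frac{m^\beta}{nh^\beta},\frac1{nh^{2\beta+1}}\Big).$$

Together with i) and $Q_m\ge Q_1$, this proves ii). $\square$

The next two lemmas compare the bias and the variance with the minimax risk of the particular event or payoff.

**Lemma 3.** *Let $e$ have size $M$, and let $h\le\min(h_0,1/3)$.*

i). *For $A\in\mathcal A_m$, we have $(\int_Ae)^2\le CM^2\{1+B_m(h)\}R(A)$.*

ii). *For bounded monotone $g$, we have $(\int ge)^2\le CM^2R(g)$.*

*Proof.* For i), let $\zeta$ be the sum of those $\pi_j$ that are non-zero at some endpoint of $A$. Then $\zeta=1$ at every endpoint of $A$ and $\|\zeta^{(j)}\|_\infty\le Ch^{-j}$ for $j\le r+2$. The support of $\zeta$ has length at most $C\min(1,mh)$.

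The function $u=(\zeta G)'$ satisfies $\int u=0$ and $\int_Au=\int_Ae$. By (A3), $|u|\le CMh^\beta$, so $n\|u\|_2^2\le CM^2B_m(h)$.

Now expand $u^{(r)}$ by Leibniz's rule. The term $\zeta e^{(r)}$ is $\gamma$-Hölder with constant $CM$ by (A3). Every other term is bounded by $CMh^\gamma$ and has derivative bounded by $CMh^{\gamma-1}$, so it has the same property. Hence $[u]_\beta\le CM$, and Lemma 1 gives i).

For ii), we may assume that $g$ is non-decreasing and right-continuous. Put $\eta(y)=1-(1-y)\pi(y)$ for $y\ge0$. Then $\eta(0)=0$, $\eta(y)\ge\min(y,1)$, and $\eta(y)=1$ for $y\ge1$. By (A3),

$$|G(x)|\le Mh^\beta\min(x,1-x,h)\le U(x):=Mh^{\beta+1}\eta\Big(\frac xh\Big)\eta\Big(\frac{1-x}h\Big).$$

Integration by parts gives

$$\Big|\int ge\Big|=\Big|\int G\,dg\Big|\le\int U\,dg=-\int g_0U'.$$

The function $U'$ vanishes outside the two boundary regions. Consequently $[U']_\beta\le CM$ and $n\|U'\|_2^2\le CM^2nh^{2\beta+1}\le CM^2$. Lemma 1 gives ii). $\square$

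**Lemma 4.** *Assume (C1)–(C3) and $n^{-1/(2\beta)}\le h\le h_0$.*

i). *For bounded $g$, we have $Var(\int g\hat f)\le CR(g)/(nh^{2\beta+1})$.*

ii). *For $A\in\mathcal A_m$, we have $Var(\int_A\hat f)\le CV_m(h)R(A)$.*

*Proof.* Put $\rho=\sqrt{R(g)}$ and $v(t)=\int g_0(x)w(x,t)\,dx$. By (C2), the variance equals $Var\{v(X_1)\}/n$, which is at most $C\|v\|_2^2/n$.

Let $z$ be $v$ multiplied by the indicator of any measurable set. Then $\|z\|_2^2=\int g_0\,Tz$, so Lemma 1 and (A4) give

$$\|z\|_2^2\le C\rho\big\{h^{-\beta}\min(\|z\|_\infty,h^{-1/2}\|z\|_2)+\sqrt n\,\|z\|_2\big\}. \tag{A9}$$

Taking $z=v$ and using $n\le h^{-2\beta-1}$ proves i).

For ii), let $g=1_A$ and $\alpha=|A|$. Passing to the complement changes neither the variance nor $R(A)$. We may therefore assume that $0<\alpha\le1/2$ and that the complement of $A$ has at most $m+1$ components. Define

$$\mu(t,s)=|A\cap[t-s,t+s]|,\qquad H=\{t\in[0,1]:\mu(t,h)\ge8\alpha h\}.$$

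By (C1), $|v(t)|\le\alpha+C\mu(t,h)/h$.

*Step 1: outside $H$.* Here $|v|\le C\alpha$, so (A9) yields

$$\int_{H^c}v^2\le C(\alpha\rho h^{-\beta}+n\rho^2). \tag{A10}$$

*Step 2: a Vitali-type covering of $H$.* Suppose that $H$ is not empty. For $t\in H$, let $s(t)$ be the largest $s\in[h,h_0]$ with $\mu(t,s)\ge8\alpha s$, and put $\nu(t)=\mu(t,s(t))$. By continuity,

$$s(t)=\min\{h_0,\ \nu(t)/(8\alpha)\}. \tag{A11}$$

Choose $t_1\in H$ at which $\nu$ is at least half its supremum, and write $s_1=s(t_1)$ and $\nu_1=\nu(t_1)$. Let $H_1$ be the set of points of $H$ within $6s_1$ of $t_1$. Remove $H_1$ and repeat with the remaining set. The chosen points are more than $6h$ apart, so the process ends with a finite partition $H_1,H_2,\dots$ of $H$.

For $j>i$ we have $\nu_j\le2\nu_i$, and hence $s_j\le2s_i$ by (A11). The intervals $[t_i-2s_i,t_i+2s_i]$ are therefore disjoint.

Every $t\in H_i$ satisfies $\mu(t,s_i)\le2\nu_i$. Indeed, if $s_i\le s(t)$, then $\mu(t,s_i)\le\nu(t)\le2\nu_i$. Otherwise the maximality of $s(t)$ gives $\mu(t,s_i)<8\alpha s_i\le\nu_i$. By continuity, the bound extends to the closure of $H_i$.

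Split $H_i$ into at most 12 pieces of diameter at most $s_i$. The $h$-neighborhood of a piece is covered by the two intervals of radius $s_i$ centered at its infimum and supremum. Hence $A$ meets the $h$-neighborhood of $H_i$ in a set of length at most $48\nu_i$. By Fubini's theorem,

$$\int_{H_i}\mu(t,h)^2\,dt\le2\nu_i\int_{H_i}\mu(t,h)\,dt\le2\nu_i\cdot2h\cdot48\nu_i.$$

Since $|v(t)|\le C\mu(t,h)/h$ on $H$, we obtain

$$\int_Hv^2\le CS/h,\qquad\text{where } S=\sum_i\nu_i^2. \tag{A12}$$

*Step 3: a bound for $S$.* Take a smooth $\xi$ with $1_{[-1,1]}\le\xi\le1_{[-2,2]}$, and put $u(x)=\sum_i\nu_i\,\xi((x-t_i)/s_i)$ on $[0,1]$. The summands have disjoint supports, so

$$\int g_0u\ge\sum_i\nu_i(\nu_i-4\alpha s_i)\ge\frac S2,\qquad \|u\|_2^2\le4h_0S,\qquad [u]_\beta\le C\max_i\nu_is_i^{-\beta}.$$

If $s_i<h_0$, then $\nu_is_i^{-\beta}=8\alpha s_i^{1-\beta}\le8\alpha h^{1-\beta}$, because $\beta\ge1$. If $s_i=h_0$, then $\nu_is_i^{-\beta}\le\sqrt{nh_0S}$. Lemma 1 now gives $S\le C\rho(\alpha h^{1-\beta}+\sqrt{nh_0S})$, and hence $S\le C(\alpha\rho h^{1-\beta}+nh_0\rho^2)$. Combining this with (A10) and (A12), we have

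$$\|v\|_2^2\le C\big(\alpha\rho h^{-\beta}+n\rho^2h_0/h\big). \tag{A13}$$

If $H$ is empty, (A13) follows from (A10) alone.

*Step 4: a bound for $\alpha$.* The complement of $A$ contains disjoint intervals of length $1/(4m+4)$ whose total length is at least $1/4$. Place a rescaled copy of a fixed smooth non-negative bump of height one in each, and let $u$ be their sum. Then $|\int g_0u|\ge c\alpha$, $[u]_\beta\le Cm^\beta$ and $\|u\|_2\le1$. By Lemma 1, $\alpha\le C\rho(m^\beta+\sqrt n)$.

Substituting this in (A13) and using $nh^{2\beta}\ge1$, we find

$$\frac{\|v\|_2^2}n\le C\rho^2\Big(\frac{m^\beta}{nh^\beta}+\frac{h_0}h\Big).$$

Taking the smaller of this bound and the bound in i) proves ii). $\square$

**Proof of Theorem 2.** For any estimator (6) satisfying (C1)–(C3), Lemmas 2–4 give (9) and (10), since $V_m(h)\ge1$. By the Proposition, this covers $\hat F_B$. It also covers (7), so only the correction (8) remains.

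The correction adds $d=\sum_j\pi_jd_j$ to $\hat f$. Here $d_j=0$ if $\epsilon_j=0$, and otherwise

$$d_j=\tilde p_j-\hat p_j=\epsilon_j\Big(1-\frac{\hat p_j+\epsilon_j}{\bar p_j+\epsilon_j}\Big).$$

The ratio is a polynomial that is non-negative on $\Delta_j$ and has weighted mean one. By the equivalence of norms on polynomials, $|d_j^{(i)}|\le C\epsilon_jh^{-i}$ on $\Delta_j$ for $i\le r+1$. Moreover, $\int\pi_jd_j=0$. Hence $d$ has size $C\epsilon h^{-\beta}$, where $\epsilon=\max_j\epsilon_j$. By Lemma 3, applied to each sample, it suffices to show that $E\epsilon^2\le Ch^{2\beta}$.

The polynomial $E\hat p_j$ is the weighted projection of $f$, so $|E\hat p_j-f|\le Ch^\beta$ on $\Delta_j$. For $x\in\Delta_j$, the summands of $\hat p_j(x)$ are bounded by $C/h$ and have variance at most $Ch^{-1}\max_{\Delta_j}f$. By (A1), $\max_{\Delta_j}f\le f(x)+Ch$.

Apply Bernstein's inequality at $r+1$ equally spaced points of each $\Delta_j$, and then interpolate. With probability at least $1-n^{-2}$, for all $j$ and all $x\in\Delta_j$,

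$$\begin{aligned}\hat p_j(x)&\ge f(x)-Ch^\beta-C\Big\{\frac{(f(x)+h)\log n}{nh}\Big\}^{1/2}-\frac{C\log n}{nh}\\ &\ge-C\Big\{h^\beta+\Big(\frac{\log n}n\Big)^{1/2}+\frac{\log n}{nh}\Big\}.\end{aligned}$$

The second line uses $y-C\sqrt{y\delta}\ge-C^2\delta/4$ for $y,\delta\ge0$. Since $\log n/n\le h^{2\beta}$ and $\beta\ge1$, it follows that $\epsilon\le Ch^\beta$ on this event.

For every sample we have $\epsilon\le C/h\le C\sqrt n$. Therefore $E\epsilon^2\le Ch^{2\beta}+C/n\le Ch^{2\beta}$, which completes the proof. $\square$
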